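# Nearly Instance-Optimal Secure Safety Tests for Tabular Reinforcement Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much performance a safety test can certify when an attacker forges an $\varepsilon$ fraction of the training trajectories. The setting is a finite-horizon tabular MDP with time-dependent transitions, finitely many nonnegative reward values, and known Markov behavior and evaluation policies. We give a polynomial-time lower confidence bound that remains valid under every such attack. On every individual MDP, it is within $O(\varepsilon)$ of the best bound that any test, efficient or not, can guarantee against an attacker whose budget is larger by a factor $O(\log^2(N/\varepsilon))$. Here $N$ is the size of the MDP. The test needs $\varepsilon$ as input and $\tilde O(N^2/\varepsilon^2)$ trajectories. It needs no coverage assumption and no bound on importance weights.

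## 1 Introduction

A *Seldonian* reinforcement learning (RL) algorithm deploys a policy only after a *safety test* has certified its performance with high confidence [2; 3]. Ozisik and Thomas [1] showed that a few fabricated trajectories can defeat standard tests. Their remedy, Panacea, clips importance weights and raises the passing threshold.

A test that always refuses is also secure, so the question left open is how much can be certified securely. Clipping can give up nearly everything, because importance weights degenerate over long horizons. Guarantees for corruption-robust offline RL use the Markov property instead, but they pay worst-case factors in the horizon and in a coverage coefficient. Neither approach identifies what is possible in the environment at hand.

We answer this question for tabular MDPs, up to a squared logarithm in the attacker's budget and given polynomially many trajectories. First, we record a ceiling that binds every secure test: the lowest value of the policy among environments that the attacker can pass off as the true one. Second, we give a polynomial-time test, Hygieia, that nearly attains this ceiling on every instance, even while under attack.

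The difficulty is computational. The ceiling is a nonconvex optimization over a ball of MDPs whose center is unknown, and a single trajectory couples all time steps. We show that the attacker has essentially two kinds of move:

1. Take over a region that few trajectories enter. There are exponentially many regions, but an explicit polynomial-size family controls all of them.
2. Slightly bias many transitions. This is a convex problem, whose dual is a clipped estimator.

## 2 Background

Fix a horizon $\tau$, a discount $\gamma\in[0,1]$, finite state and action sets, and a finite reward set in $[0,1]$ containing $0$. The state $s_\infty$ is absorbing and gives zero reward.

A trajectory is a path in a layered graph with a root, *state nodes* $(t,s)$ and *action nodes* $(t,s,a)$. An edge joins $(t,s)$ to each $(t,s,a)$. *Transition edges* join $(t,s,a)$ to each $(t+1,s')$, one per reward value, except that $s_\infty$ has only its absorbing transition. The root counts as an action node, with zero-reward transition edges to the nodes $(0,s)$. Let $N$ be the number of edges.

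A *model* $M$ assigns to each action node a distribution $p$ on its outgoing edges. Let $P_M$ be the law of a trajectory under the behavior policy $\pi_b$. Let $J_M$ be the expected discounted return of the evaluation policy $\pi_e$.

For a path law $P$, we write $P(x)$, $P(e)$ and $P(\text{hit }S)$ for the probabilities of visiting a node, an edge and a set. Total variation is $\mathrm{TV}$, and $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. For $0\le f\le1$,
$$\mathbf E_{P'}f\le2\,\mathbf E_Pf+2\,\mathsf H^2(P,P').\tag{1}$$
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 3 Related Work

Beyond [1], Lobo et al. [4] attack off-policy estimators, and Wu et al. [5] certify aggregated policies against poisoning. Wang [6] studies instance-optimal sequential certification from history-dependent logs. Corruption-robust offline RL [7–9] bounds suboptimality in terms of horizon and coverage parameters. We know of no published polynomial-time test that competes with all secure tests on each MDP.

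Our ceiling is the modulus of continuity from robust statistics [10; 11], and its proof is the usual coupling. Computing it is a robust MDP problem with a non-rectangular uncertainty set, and such problems are NP-hard in general [12].

We borrow several tools. Lemma 3 adapts the second-moment argument for Martin capacity of Benjamini, Pemantle and Peres [13], in the manner of Frostman's lemma. Step 3 is a form of Hampel's bounded-influence estimator [14]. Lemma 4 uses standard self-normalization [15; 16].

We also need a preliminary estimate of the model. The robust learner of Cheng et al. [17] assumes balanced transitions and frequently visited states, so we include a proof that avoids these assumptions. It follows the sum-of-squares template [18; 19] and uses a forward–backward martingale decomposition [20].

## 4 Problem Formulation

**Assumption 1 (Environment).** *The true environment is an arbitrary model as in Section 2. The policies $\pi_b$ and $\pi_e$ are known and Markov, and may depend on time.*

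**Assumption 2 (Attacker).** *The clean data are $n$ independent draws from $P_M$. The attacker sees them and replaces at most $k$. The test receives the result as a multiset.*

This covers the attacker of [1], who adds $k$ trajectories: any $n$ trajectories of the enlarged dataset differ from the clean data in at most $k$ places.

**Definition 1 (Secure bound).** *A statistic $L$ is $(k,\delta)$-secure if $\Pr(L>J_M)\le\delta$ for every model and every attack.*

Given a threshold $\theta$, such as the value of the baseline, the safety test passes when $L\ge\theta$. In the terminology of [1], this is security with $\alpha=0$.

**Definition 2 (Certifiable value).**
$$J_M^-(\eta)=\min\{J_{M'}:\ \mathrm{TV}(P_M,P_{M'})\le\eta\}.$$

## 5 Analysis of Arbitrary Safety Tests

**Proposition 1.** *Let $L$ be $(k,\delta)$-secure. For every $M$, on clean data,*
$$\Pr\big(L>J_M^-(k/2n)\big)\le\delta+e^{-k/6}.$$
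*If $L$ is secure only against additions, the same inequality holds under some attack that adds $k$ trajectories.*

*Proof.* Let $M'$ attain the minimum. Couple samples from $P_M$ and $P_{M'}$ so that the pairs are independent and each differs with probability at most $k/2n$. By Chernoff's bound, more than $k$ pairs differ with probability at most $e^{-k/6}$. Otherwise an attacker in $M'$ can turn its sample into the sample from $M$. Security in $M'$ gives the claim.

For additions, the attacker in each model adds the other sample's differing trajectories and pads with a fixed trajectory. The two multisets then coincide. □

Existing guarantees can be far below this ceiling. Consider a chain with one ordinary state per step. Both of its two actions advance deterministically, and the only reward is a final $1$, with $\gamma=1$. Let $\pi_b$ be uniform and let $\pi_e$ always take the first action.

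Suppose that $M'$ deviates under the first action at step $t$ with probability $u_t$. Then $J_{M'}\ge\prod(1-u_t)$, and concavity gives
$$\mathrm{TV}(P_M,P_{M'})\ge1-\prod(1-u_t/2)\ge\tfrac12\Big(1-\prod(1-u_t)\Big).$$
A deviation at the root is handled in the same way. Hence $J_M^-(\eta)\ge1-2\eta$ at every horizon.

Yet all importance weights vanish with probability at least $1-n2^{-\tau}$, and then Panacea certifies nothing. A guarantee with error proportional to $\tau k/n$ is vacuous once $k/n\ge1/\tau$.

## 6 Hygieia: A Nearly Optimal Secure Safety Test

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in its input, with the following property. Suppose that Assumptions 1 and 2 hold, that $\varepsilon,\delta\in(0,\frac12]$ are given, and that*
$$k\le\varepsilon n,\qquad n\ge CN^2\varepsilon^{-2}\ln(N/\delta).$$
*Then, for every model and every attack, with probability at least $1-\delta$ the output satisfies*
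$$J_M^-\big(C\varepsilon\ln^2(N/\varepsilon)\big)-C\varepsilon\ \le\ L\ \le\ J_M.$$
*This remains true if $\pi_e$ is chosen after seeing the data, even by the attacker.*

The right inequality is security. The left matches Proposition 1 up to the stated factor in the budget and the term $C\varepsilon$. Throughout, $\ell=\ln(N/\varepsilon)$.

### 6.1 Step 1: A Pilot Model

**Lemma 1.** *Under the hypotheses of Theorem 1, a polynomial-time procedure that does not use $\pi_e$ returns a model with transitions $\hat p$ and behavior law $\hat P$ such that $\mathsf H^2(P_M,\hat P)\lesssim\varepsilon$ with probability at least $1-\delta/3$.*

The proof is in Appendix B. It guarantees only $O(\sqrt\varepsilon)$ error in total variation, so we use the pilot as a coordinate system rather than as an estimate.

For a function $z$ on transition edges, the capital letter $Z$ denotes its sum along a path. Put
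$$\|z\|^2=\sum_e\hat P(e)z(e)^2,\qquad |z|_1=\sum_e\hat P(e)|z(e)|.$$
Let $\mathcal Z$ be the Hilbert space of those $z$ that vanish where $\hat P(e)=0$ and have $\hat p$-mean zero at each action node. For $z\in\mathcal Z$, the partial sums form a martingale in the pilot model under either policy, and $\mathbf E_{\hat P}Z^2=\|z\|^2$.

For $z\in\mathcal Z$, let $z^\circ$ be $z\,\mathbf 1\{|z|\le\frac14\}$, recentered at each node. Then
$$|z^\circ|\le\tfrac12,\qquad\|z^\circ\|\le\|z\|,\qquad|z-z^\circ|_1\le8\|z\|^2.\tag{2}$$

**Lemma 2.** *(a) Let $z\in\mathcal Z$ with $|z|\le\frac12$, and let $P^z$ be the behavior law for transitions $\hat p(1+z)$. Then*
$$\mathsf H^2(P^z,\hat P)+\|P^z-\hat P(1+Z)\|_1\lesssim\|z\|^2.$$

*(b) There is an absolute constant $b\ge1$ such that the following holds on the event of Lemma 1. There are $z_M\in\mathcal Z$ with $|z_M|\le\frac12$, a function $y\ge0$, and a set $S_M$ of transition edges with*
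$$\|z_M\|^2+|y|_1+\hat P(\text{hit }S_M)+\|P_M-\hat P(1+Z_M)\|_1\le b\varepsilon.$$
*Moreover, $\ln(p/\hat p)\ge z_M-y$ on every transition edge $e\notin S_M$ with $\hat P(e)>0$.*

The proof is in Appendix A.

### 6.2 Step 2: Giving Up Vulnerable Regions

A *survival function* $\sigma$ maps transition edges to $[0,1]$. Applying it to a model replaces each drawn edge $e$, with probability $1-\sigma(e)$, by the zero-reward transition to $s_\infty$. Its *cost* is $\mathbf E_{\hat P}[1-\prod\sigma(e)]$, with the product taken along the path. Cost is subadditive under multiplication of survival functions.

A *prefix* is a path from the root that ends with a transition edge. Define a measure $\mu_\sigma$ on prefixes as the product of three factors: the probability of the prefix under $(\hat p,\pi_e)$, the discounted reward on its last edge, and $\prod\sigma(e)$. We write $\mu_\sigma(F)$ for integrals. The total mass $\mu_\sigma(1)\le N$ is the value of $\pi_e$ after applying $\sigma$ to the pilot. Dynamic programming computes it.

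Call a transition edge *heavy* if $\hat P(e)\ge\varepsilon/N$. Let $\hat P(e,f)$ be the probability of using both $e$ and $f$. For heavy $e$, define
$$B(e,r)=\{f\text{ heavy}:\ \hat P(e)\hat P(f)\le r\,\hat P(e,f)\}.$$
We use the radii $r_j=2^j\varepsilon/N$ for $1\le j\le j_0=\lceil\log_2(2bN)\rceil$. The next lemma shows that these $O(N\log N)$ balls control every rarely visited set.

**Lemma 3.** *(a) $\hat P(\text{hit }B(e,r))\le2r$.*

*(b) Let $\mu$ be a measure on prefixes whose transition edges are all heavy. Suppose that $\mu(\text{hit }B(e,r_j))\le\lambda r_j$ for all $e$ and $j$. Then every set $S$ of transition edges with $\hat P(\text{hit }S)\le b\varepsilon$ has $\mu(\text{hit }S)\le4j_0\lambda b\varepsilon$.*

*Proof.* (a) Every $f$ in the ball satisfies $\hat P(e\mid f)\ge\hat P(e)/r$. Consider the part of the ball in layers up to that of $e$, and condition on the first of its edges that the path uses. The Markov property gives $\hat P(e)\ge\hat P(\text{hit this part})\,\hat P(e)/r$. For the later part, condition on the last edge used and argue in reversed time.

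(b) Let $\nu(e)$ be the $\mu$-mass of prefixes whose first edge in $S$ is $e$. Then $|\nu|:=\sum_e\nu(e)=\mu(\text{hit }S)$, and $\nu(B(e,r_j))\le\lambda r_j$.

For heavy edges, the ratio below is at most $N/\varepsilon=2/r_1$. Splitting its range dyadically gives
$$\frac{\hat P(e,f)}{\hat P(e)\hat P(f)}\le\frac1{r_{j_0}}+\sum_{j=1}^{j_0}\frac2{r_j}\mathbf 1\{f\in B(e,r_j)\}.$$
Let $U$ be the sum of $\nu(e)/\hat P(e)$ along a path drawn from $\hat P$. Then $\mathbf EU=|\nu|$ and $\mathbf EU^2\le|\nu|^2/r_{j_0}+2j_0\lambda|\nu|$. Since $U=0$ unless the path hits $S$, Cauchy–Schwarz gives $|\nu|^2\le b\varepsilon\,\mathbf EU^2$. Now use $r_{j_0}\ge2b\varepsilon$. □

Hygieia starts from the indicator of the heavy edges, a survival function of cost at most $\varepsilon$. It has two kinds of *move*, each of which may be repeated:

- Set $\sigma=0$ on a ball $B(e,r_j)$, at price $r_j$.
- For a heavy edge $e$, multiply $\sigma(e)$ by $1-r/\hat P(e)$, at price $r=\min\{\varepsilon,\hat P(e)\}$.

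Prices lie in $[\varepsilon/N,4b\varepsilon]$, and each move costs at most twice its price. The *yield* of a move is the decrease in $\mu_\sigma(1)$ divided by the price. Yields are at most $N^2/\varepsilon$, and they cannot increase as $\sigma$ decreases.

Let $\beta=C_1\ell\varepsilon\ge4b\varepsilon$, where the constant $C_1$ is fixed in Section 6.4. A *round* makes moves of largest yield until their total price reaches $\beta$. Let $\sigma,\sigma'$ be the survival functions before and after a round, and let $\lambda,\lambda'$ be the corresponding largest yields. Stop after the first round for which $\lambda'\ge\lambda/2$ or $\lambda\beta\le2\varepsilon$. From now on, $\sigma,\sigma',\lambda$ refer to that round.

Each earlier round halves the largest yield. So there are $O(\ell)$ rounds and polynomially many moves, and the stopping rule gives
$$\mathrm{cost}(\sigma')\lesssim\ell^2\varepsilon,\qquad\mu_\sigma(1)-\mu_{\sigma'}(1)\ge\lambda\beta/2-\varepsilon.\tag{3}$$
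By the definition of $\lambda$ and Lemma 3,
$$\mu_\sigma(\text{hit }e)\le\lambda\hat P(e)\ \text{ for all }e,\qquad\mu_\sigma(\text{hit }S_M)\lesssim\lambda\ell\varepsilon.\tag{4}$$
Inequality (4) will bound the errors of the test. Inequality (3) shows that a slightly stronger attacker could remove more value than those errors amount to.

Define the linear functional $a(z)=\mu_\sigma(Z)$. By (4), $|a(z)|\le\lambda|z|_1$.

**Lemma 4.** *Let $z\in\mathcal Z$ with $|z|\le\frac12$.*

*(a) $\mu_\sigma(Z^2)\lesssim\lambda\ell\|z\|^2+\varepsilon$.*

*(b) There is a model $M_z$ with $\|P_{M_z}-\hat P(1+Z)\|_1\lesssim\ell\|z\|^2+\ell^2\varepsilon$ and*
$$J_{M_z}\le\mu_\sigma(1)+a(z)-\tfrac38\lambda\beta+O(\lambda\ell\|z\|^2+\varepsilon).$$
*Only the constant in the distance bound depends on $C_1$.*

*Proof.* Let $v(e)$ be $z(e)^2$ plus the $\hat p$-mean of $z^2$ at the tail of $e$. Then $|v|_1=2\|z\|^2$, and $V,|Z|\le N$.

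We use $e^{u-u^2/2}\le1+u+u^2/2$, which holds for all real $u$. Applied step by step under $(\hat p,\pi_e)$, it gives $\mathbf Ee^{\vartheta Z-\vartheta^2V/2}\le1$ for all real $\vartheta$ and prefixes of any fixed length. Averaging over a centered Gaussian $\vartheta$ of variance $1/v_0$ gives
$$\mathbf E\exp\frac{Z^2}{2(V+v_0)}\le\sqrt{1+N/v_0}.$$
Let $K$ be a large constant multiple of $\ell$ and take $v_0=\varepsilon/(NK)$. By Markov's inequality and a sum over lengths, the set $\mathcal B=\{Z^2>KV+\varepsilon/N\}$ has $\mu_\sigma(\mathcal B)\le(\varepsilon/N)^4$. Hence $\mu_\sigma(Z^2)\le K\mu_\sigma(V)+2\varepsilon$, and (4) proves (a).

For (b), obtain $M_z$ from the transitions $\hat p(1+z)$ by applying the survival function $\sigma'e^{-Kv}$. Its cost is at most $\mathrm{cost}(\sigma')+2K\|z\|^2$. The distance bound follows from (1), (3) and Lemma 2(a).

Since $1+z\le e^z$, we have $J_{M_z}\le\mu_{\sigma'}(e^{Z-KV})$. The set $\mathcal B$ contributes at most $\varepsilon$, by Cauchy–Schwarz and the case $\vartheta=2$ above. Outside $\mathcal B$,
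$$e^{Z-KV}\le e^{Z-Z^2+\varepsilon/N}\le1+Z+Z^2+O(\varepsilon/N).$$
Finally, $1+Z+Z^2\ge\frac34$ and $\mu_{\sigma'}\le\mu_\sigma$, so
$$J_{M_z}\le\mu_\sigma(1+Z+Z^2)-\tfrac34\big(\mu_\sigma(1)-\mu_{\sigma'}(1)\big)+O(\varepsilon).$$
Apply (a) and (3). □

### 6.3 Step 3: A Clipped Correction

It remains to estimate $a(z_M)$. The attacker's influence on this quantity is measured by
$$m=\max\{a(w):\ w\in\mathcal Z,\ \mathbf E_{\hat P}|W|\le\varepsilon,\ \|w\|^2\le\varepsilon\}.$$
Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

**Lemma 5.** *In polynomial time, with probability at least $1-\delta/3$, one can find $c\in[1,1+3m/\varepsilon]$ and $z_c\in\mathcal Z$ such that $\phi=\mathrm{clip}(Z_c)$ satisfies*
$$\big|a(z)-c\,\mathbf E_{\hat P}[\phi Z]\big|\le4c\sqrt\varepsilon\,\|z\|\quad\text{for all }z\in\mathcal Z,$$
*together with a number $\phi_0$ within $\varepsilon$ of $\mathbf E_{\hat P}\phi$.*

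*Proof.* Let $h'=\mathrm{clip}$ and $h(0)=0$. For $c=1,2,4,\dots$, let $z^*$ minimize
$$\mathbf E_{\hat P}h(Z)+\tfrac\varepsilon2\|z\|^2-a(z)/c$$
over $\mathcal Z$. Compute $z_c$ within $\sqrt\varepsilon$ of $z^*$, and accept the first $c$ for which $\|z_c\|\le2/\sqrt\varepsilon$.

Optimality of $z^*$ means that
$$a(z)/c=\mathbf E_{\hat P}[\mathrm{clip}(Z^*)Z]+\varepsilon\langle z^*,z\rangle\quad\text{for all }z\in\mathcal Z.\tag{5}$$
On acceptance, $\|z^*\|\le3/\sqrt\varepsilon$. Since $\mathrm{clip}$ is 1-Lipschitz, (5) gives the stated inequality.

On rejection, $\sqrt\varepsilon\|z^*\|>1$. Take $z=z^*$ in (5) and use $u\,\mathrm{clip}(u)\ge|u|-\frac14$ to get
$$a(z^*)/c\ge\mathbf E_{\hat P}|Z^*|+\tfrac34\sqrt\varepsilon\|z^*\|.$$
Rescaling $z^*$ shows that $m\ge\frac34c\varepsilon$. This bounds the accepted $c$.

The objective is $\varepsilon$-strongly convex and $(1+\varepsilon)$-smooth. Since $\mu_\sigma$ uses only heavy edges, $\|a\|^2\le N^4/\varepsilon$, so $O(\ell)$ values of $c$ are tried. One simulated path from $\hat P$ gives an unbiased gradient with variance at most $\dim\mathcal Z\le N$. Stochastic gradient descent, with standard confidence amplification, therefore runs in polynomial time. Simulation also gives $\phi_0$. □

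Let $\bar\phi$ be the mean of $\phi$ over the received data. For a constant $C_0$, Hygieia returns
$$\boxed{L=\mu_\sigma(1)+c(\bar\phi-\phi_0)-C_0(c+\lambda\ell)\varepsilon.}$$

### 6.4 Proof of Theorem 1

The level sets of $\mathrm{clip}(Z)$ are halfspaces in the edge-indicator vector of a path. By the VC inequality [21], with probability at least $1-\delta/3$, the clean frequencies of all halfspaces are accurate to $O(\sqrt{(N+\ln(1/\delta))/n})=O(\varepsilon)$.

We work on this event and on those of Lemmas 1 and 5. The first two do not involve $\pi_e$, and the third uses fresh randomness. This permits a data-dependent $\pi_e$.

The attack changes $\bar\phi$ by at most $2\varepsilon$. By Lemma 2(b),
$$\bar\phi-\phi_0=\mathbf E_{P_M}\phi-\mathbf E_{\hat P}\phi+O(\varepsilon)=\mathbf E_{\hat P}[\phi Z_M]+O(\varepsilon).$$
Lemma 5 then gives
$$|c(\bar\phi-\phi_0)-a(z_M)|\lesssim c\varepsilon.\tag{6}$$

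**Security.** Rewards are nonnegative, so discarding prefixes can only lower the value. Use Lemma 2(b), then $e^u\ge1+u$, then $1+Z\le2+Z^2$:
$$\begin{aligned}
J_M&\ge\mu_\sigma\big(e^{Z_M-Y}\,\mathbf 1\{\text{avoid }S_M\}\big)\\
&\ge\mu_\sigma(1+Z_M)-\mu_\sigma(Y)-2\mu_\sigma(\text{hit }S_M)-\mu_\sigma(Z_M^2)\\
&\ge\mu_\sigma(1)+a(z_M)-O(\lambda\ell\varepsilon+\varepsilon).
\end{aligned}$$
The last line uses (4) and Lemma 4(a). Together with (6), it gives $L\le J_M$ once $C_0$ is large. This choice of $C_0$ does not depend on $C_1$.

**Optimality.** By (6) and $c\varepsilon\le\varepsilon+3m$,
$$L\ge\mu_\sigma(1)+a(z_M)-6C_0m-2C_0(1+\lambda\ell)\varepsilon.\tag{7}$$
Let $w$ attain $m$, and set $z=(z_M-6C_0w)^\circ$. By (2) and (4),
$$\|z\|^2\lesssim\varepsilon,\qquad\mathbf E_{\hat P}|Z-Z_M|\lesssim\varepsilon,\qquad a(z)\le a(z_M)-6C_0m+O(\lambda\varepsilon).$$
Lemmas 2(b) and 4(b) now give $\mathrm{TV}(P_M,P_{M_z})\lesssim\ell^2\varepsilon$. Subtracting (7) from the value bound in Lemma 4(b) gives
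$$J_{M_z}-L\le-\tfrac38C_1\lambda\ell\varepsilon+O(\lambda\ell\varepsilon+\varepsilon),$$
where the implied constant does not depend on $C_1$. For large $C_1$, the right side is at most $O(\varepsilon)$. Hence $J_M^-(C\ell^2\varepsilon)\le J_{M_z}\le L+C\varepsilon$. □

## 7 Consequences and Discussion

On the chain of Section 5, Hygieia certifies $1-O(\varepsilon\ln^2(\tau/\varepsilon))$ from polynomially many trajectories. It also adapts to the usual coverage conditions without being told that they hold.

**Corollary 1.** *In the setting of Theorem 1, suppose that returns in $M$ are at most $1$. Let $i^*$ be the largest trajectory importance weight. Let $\kappa$ be the largest ratio between the probabilities of visiting an action node under $\pi_e$ and under $\pi_b$. Either may be infinite. With probability at least $1-\delta$,*
$$0\le J_M-L\lesssim\min\{i^*,\tau\kappa\}\,\varepsilon\ln^2(N/\varepsilon).$$

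*Proof.* Let $\mathrm{TV}(P_M,P_{M'})\le\eta$. Importance weighting gives $J_M-J_{M'}\le i^*\eta$. In each layer, $\sum_xP_M(x)\mathrm{TV}(p_x,p'_x)\le2\eta$. Coupling the two models step by step under $\pi_e$ therefore gives $J_M-J_{M'}\le2(\tau+1)\kappa\eta$. Apply Theorem 1. □

Optimality is relative to tests that are valid for all models in Section 2. Prior knowledge, such as stationary transitions, can raise the ceiling. We have not shown that the factor $\ln^2(N/\varepsilon)$ is necessary, and we have not optimized the sample size. The pilot solves a semidefinite program of large polynomial size, and we report no experiments.

## Broader Impact

These results indicate when a refusal to certify is forced by the threat of forged data and when it reflects a weak test. The guarantee depends on the Markov model and on the supplied corruption bound. Both would need independent justification in a medical or other high-risk application.

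## A Local Analysis of Markov Chains

Let $P,P'$ be Markov path laws with kernels $p,p'$ on all edges. Write a path as $x_0,e_0,x_1,\dots,x_T$, where $T\le N$. Put
$$d(x)=\sum_{e\text{ leaving }x}\big(\sqrt{p(e)}-\sqrt{p'(e)}\big)^2.$$
The Hellinger bound in part (a) below is a known form of subadditivity [22].

**Lemma 6.** *(a) Suppose that $\sum_xP(x)d(x)\le\eta$. For $e$ leaving $x$ with $p(e)>0$, let $\zeta(e)=2(\sqrt{p'(e)/p(e)}-1)+d(x)$. Then $\zeta$ has $p$-mean zero at each node, and*
$$\sum_eP(e)\zeta(e)^2\le4\eta,\qquad\mathsf H^2(P,P')\le10\eta,\qquad\Big\|P'-P\Big(1+\sum_t\zeta(e_t)\Big)\Big\|_1\lesssim\eta.$$

*(b) If $\mathsf H^2(P,P')\le\eta$, then some node set $D$ satisfies*
$$P(\text{hit }D)+\sum_{x\notin D}P(x)d(x)\lesssim\eta.$$

*(c) Conversely, given such a set $D$, let $P''$ use $p$ on $D$ and $p'$ elsewhere. Then $\mathrm{TV}(P',P'')\lesssim\eta$ and $\mathsf H^2(P,P')\lesssim\eta$.*

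*Proof.* Expectations are under $P$. Let $R_t=\prod_{j<t}\sqrt{p'(e_j)/p(e_j)}$ and $\Delta=\sum_td(x_t)$. We have $\mathsf H^2=2(1-\mathbf ER_T)$ and $\mathbf E(R_T-1)^2\le\mathsf H^2$.

(a) The $p$-mean of $\sqrt{p'/p}$ at $x$ is $1-d(x)/2$. This gives the centering of $\zeta$, whose variance at $x$ is at most $4d(x)$. Moreover,
$$R_{t+1}-R_t=\tfrac12R_t\big(\zeta(e_t)-d(x_t)\big),$$
and the conditional mean increment of $(R_t-1)^2$ is at most $R_td(x_t)$.

Let $t^*$ be the first time at which $R_t>2$, or $T$ if there is none. Then $\mathbf E(R_{t^*}-1)^2\le2\eta$ and $\mathbf ER_{t^*}\ge1-\eta$. The event $\mathcal A=\{R_{t^*}>2\}$ has probability at most $2\eta$, and on it $R_{t^*}\le2(R_{t^*}-1)^2$. Hence $\mathbf ER_T\ge1-5\eta$, which gives $\mathsf H^2\le10\eta$.

Pointwise, $P'-P(2R_T-1)=(\sqrt{P'}-\sqrt P)^2$. It therefore remains to bound $\mathbf E|2(R_T-1)-\sum_t\zeta(e_t)|$. The contribution of $\mathcal A$ is $O(\eta)$ by Cauchy–Schwarz. Outside $\mathcal A$, the expression inside the absolute value equals
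$$\sum_{t<t^*}(R_t-1)\zeta(e_t)-\sum_{t<t^*}R_td(x_t).$$
The second sum has mean at most $2\eta$. The first is a martingale. Davis's inequality [23] bounds the $L^1$ norm of a martingale started at zero by a constant times that of its square function. So the first sum has $L^1$ norm at most a constant times
$$\Big(\mathbf E\max_{t<t^*}(R_t-1)^2\Big)^{1/2}\sqrt\eta.$$
For $t<t^*$, we have $|R_t-1|\le\frac12|\sum_{j<t}R_j\zeta(e_j)|+\min\{1,\Delta\}$. Doob's inequality therefore bounds the expectation above by $O(\eta)$.

(b) Since $1-d/2\le e^{-d/2}$, we have $\mathbf E[R_Te^{\Delta/2}]\le1$, and hence $\mathbf E[R_T\Delta]\le\eta$. Also $P(R_T<\frac12)\le4\eta$. Thus $\mathbf E\min\{1,\Delta\}\le6\eta$.

Let $D$ contain the nodes from which the remaining sum of $d$, including the current term, reaches $1$ with probability at least $\frac14$. The Markov property gives $P(\text{hit }D)\le24\eta$.

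Let $\Delta'$ be the sum of $d$ over visited nodes outside $D$. From any starting node, $\Delta'$ reaches $1$ with probability at most $\frac14$, and it is at most $3$ when it first does so. Its largest expectation $u$ over starting nodes therefore satisfies $u\le3+u/4$, so $u\le4$. From the root,
$$\mathbf E\Delta'\le\mathbf E\min\{3,\Delta\}+4P(\Delta\ge1)\le42\eta.$$

(c) Part (a) gives $\mathsf H^2(P,P'')\lesssim\eta$, and (1) gives $P''(\text{hit }D)\lesssim\eta$. The chains $P'$ and $P''$ can be coupled until they hit $D$. Conclude using $\mathsf H^2\le2\,\mathrm{TV}$ and the triangle inequality for $\mathsf H$. □

**Proof of Lemma 2.** (a) Apply Lemma 6(a) to $(\hat P,P^z)$. Here $d(x)$ is at most the $\hat p$-mean of $z^2$ at $x$, and $|\zeta(e)-z(e)|\le z(e)^2+d(x)$.

(b) Apply Lemma 6(b) and (c) to $(\hat P,P_M)$, obtaining $D$ and $P''$. Apply Lemma 6(a) to $(\hat P,P'')$, obtaining $\zeta$ and $d$, and set $\zeta=0$ where $\hat P(e)=0$. Write $u=\sqrt{p''/\hat p}$ and define
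$$z_M=\zeta^\circ,\qquad y=|\zeta-z_M|+d+2(u-1)^2.$$
Let $S_M$ contain the transition edges that leave $D$ or have $u<\frac12$. The size bounds follow from (2) and $\sum_e\hat P(e)(u(e)-1)^2\lesssim\varepsilon$. Outside $S_M$,
$$\ln(p/\hat p)=2\ln u\ge2(u-1)-2(u-1)^2\ge z_M-y.\qquad\square$$

## B Proof of Lemma 1

We may assume $\varepsilon\le1/120$, since otherwise any model suffices. We estimate the kernel on all edges. Restoring the known action probabilities $\pi_b$ afterwards only decreases $d$, so it preserves the bound by Lemma 6(b) and (c).

### B.1 Regularity of the Clean Data

For the analysis only, repeatedly delete an edge if the probability of using it while avoiding all previously deleted edges is below $\varepsilon/N$. This removes total probability at most $\varepsilon$. Conditioning $P_M$ on avoiding the deleted edges gives a Markov law $P_0$, with kernel $p_0$, whose edges have probability $0$ or at least $\varepsilon/N$.

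Resample from $P_0$ every clean path that uses a deleted edge. With probability at least $1-\delta/9$, the received paths then agree with an i.i.d. sample $\omega_1,\dots,\omega_n$ from $P_0$ on an index set $I$ with $|I|\ge(1-3\varepsilon)n$.

For a node or edge $o$, let $G(o)$ count the paths $\omega_i$ through $o$. Let $Q$ be the Markov law with kernel $q(e)=G(e)/G(x)$, where $x$ is the tail of $e$. Then $Q(o)=G(o)/n$.

By Chernoff's bound, with probability at least $1-\delta/9$, all counts are within relative error $\frac1{10}\sqrt{\varepsilon/N}$ of their means. Hence $|p_0-q|\le q\sqrt{\varepsilon/N}$, and Lemma 6(a) gives $\mathsf H^2(P_0,Q)\lesssim\varepsilon$.

For $g\in\mathbb R^n$, let $\bar g(o)$ be its mean over the paths $\omega_i$ through $o$. We claim that, with probability at least $1-\delta/9$, on the preceding event, for an absolute constant $K_0$,
$$\sum_{e:x\to x'}G(e)\big[(\bar g(e)-\bar g(x))^2+(\bar g(e)-\bar g(x'))^2\big]\le K_0\sum_ig_i^2\quad\text{for all }g.\tag{8}$$

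Let $f(e)=\bar g(e)-\bar g(x)$, and let $F$ be its sum along a path. Since $f$ has $q$-mean zero, $\sum_eG(e)f(e)^2=\sum_ig_iF(\omega_i)$. By Cauchy–Schwarz, the first half of (8) follows from
$$\sum_iF(\omega_i)^2\lesssim\sum_eG(e)f(e)^2.\tag{9}$$

Write $f(e)=f_0(e)+\rho(x)$, where $\rho(x)$ is the $p_0$-mean of $f$. For every $p_0$-centered $f_0$, we have $\mathbf EF_0^2=\sum_eP_0(e)f_0(e)^2$ and $F_0^2\le(N^2/\varepsilon)\mathbf EF_0^2$ almost surely.

The matrix Chernoff bound [24] states that an average of $n$ i.i.d. positive semidefinite matrices, of dimension at most $N$, with identity mean and norm at most $R$, has norm above $2$ with probability at most $N(e/4)^{n/R}$. With $R=N^2/\varepsilon$, it gives $\sum_iF_0(\omega_i)^2\le2n\mathbf EF_0^2$ simultaneously for all such $f_0$. This is $O(\sum_eG(e)f(e)^2)$.

Also $\rho(x)^2\le(\varepsilon/N)\sum_{e\text{ leaving }x}q(e)f(e)^2$. So the squared path sums of $\rho$ total at most $\varepsilon\sum_eG(e)f(e)^2$. This proves (9). Time reversal gives the second half of (8).

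### B.2 The Semidefinite Program

Introduce variables $w_i\in\{0,1\}$ for the received paths, and $X_o,U_o\in\{0,\dots,n\}$ for nodes and edges. Write $i\ni o$ when received path $i$ visits $o$. Impose the following axioms:

- $X_{\rm root}=n$, and $X$ satisfies flow conservation.
- $X_o=U_o+\sum_{i\ni o}w_i$.
- $w_i\mathbf 1\{X_o=0\}=0$ whenever $i\ni o$.

Throughout, $1/0$ means $0$.

A *pseudo-expectation* $\tilde{\mathbf E}$ is a linear functional on sums of functions of at most $2r$ variables each. It maps $1$ to $1$, is nonnegative on squares of sums of functions of at most $r$ variables, and vanishes on multiples of the axioms. It obeys Cauchy–Schwarz and induces a true distribution on any two variables.

Write $f\preceq f'$ when $f'-f$ is a sum of squares modulo the axioms. Every certificate below uses boundedly many products, so an absolute constant $r$ suffices.

For $g\in\mathbb R^n$, put $A_g(o)=\sum_{i\ni o}g_iw_i/X_o$. We require that $\tilde{\mathbf E}\sum_i(1-w_i)\le3\varepsilon n$ and that, for all $(g_0,g)\in\mathbb R^{n+1}$,
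$$\tilde{\mathbf E}\sum_{e:x\to x'}X_e\big[(A_g(e)-A_g(x))^2+(A_g(e)-A_g(x'))^2\big]\le K_0\,\tilde{\mathbf E}\sum_i(g_0-g_iw_i)^2.\tag{10}$$
This is one linear matrix inequality, so the program has polynomial size. The assignment $X=G$, $w=\mathbf 1_I$ is feasible by (8), whose left side is unchanged by adding a constant to $g$. The certificates have polynomially bounded coefficients, so inverse-polynomial numerical accuracy suffices.

For $e$ leaving $x$, let $\chi_e=X_e/X_x$, and let $\hat\chi_e$ be a median of $\chi_e$ under $\tilde{\mathbf E}$. The procedure returns these medians, normalized at each node. If they all vanish at a node, it returns any distribution there.

### B.3 Analysis

Define
$$C(o)=\sum_{i\in I,\ i\ni o}w_i,\qquad A=C/X,\qquad B=C/G,\qquad\psi=AB.$$
The axioms give $0\preceq A,B,\psi\preceq1$ and $XA=GB=C$. For $e$ leaving $x$, write $\partial A=A(e)-A(x)$, and likewise for other functions. Set
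$$\xi_e=X_e(\partial A)^2+G(e)(\partial B)^2.$$
Apply (10) with $g=\mathbf 1_I$ and $g_0=1$. Apply the quadratic inequality (8) to the vector with entries $1-w_i\mathbf 1_I(i)$. Together they give
$$\sum_e\tilde{\mathbf E}\xi_e\lesssim\varepsilon n.\tag{11}$$

We need three algebraic facts at nodes with $G(x)>0$. First, expanding the square and using flow conservation gives
$$\sum_{e\text{ leaving }x}G(e)\,\partial\psi=\sum_{e\text{ leaving }x}X_e(\partial A)^2.\tag{12}$$
Second, $\partial\psi=B(e)\partial A+A(x)\partial B$ and $G(e)B(e)^2\preceq X_e$, so
$$G(e)(\partial\psi)^2\preceq2\xi_e.\tag{13}$$
Statements (11)–(13) also hold with heads in place of tails.

Third, we have the identity
$$\psi(x)(\chi_e-q(e))=A(x)q(e)\,\partial B-B(x)\chi_e\,\partial A.$$
Divide by $\sqrt{\chi_e}+\sqrt{q(e)}$, square, and use $G(x)B(x)^2/X_x=\psi(x)\preceq1$. This gives
$$G(x)\psi(x)^2\big(\sqrt{\chi_e}-\sqrt{q(e)}\big)^2\preceq2\xi_e.\tag{14}$$

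**Few paths meet a node with small $\psi$.** Let $u=\tilde{\mathbf E}\psi$, a real function on nodes and edges. At the root, $u\ge(1-6\varepsilon)^2\ge\frac9{10}$.

Under $Q$, the process $\sum_{j<t}(u(e_j)-u(x_j))$ is a martingale plus a drift. By (11)–(13), the variance of the martingale and the expected total absolute drift are both $O(\varepsilon)$. By Doob's and Markov's inequalities, the process stays within $\frac1{20}$ of zero except with probability $O(\varepsilon)$. In reversed time, the same holds for $\sum_{j\ge t}(u(e_j)-u(x_{j+1}))$.

The difference $u(x_t)-u(x_0)$ is a signed sum of one value of the first process and two values of the second. Hence $D=\{x:u(x)<\frac34\}$ has $Q(\text{hit }D)\lesssim\varepsilon$.

**The medians are accurate elsewhere.** Let $e$ leave $x\notin D$. Let $\Omega$ be the event that $\sqrt{\chi_e}$ is at least as far from $\sqrt{q(e)}$ as $\sqrt{\hat\chi_e}$ is. It has pseudo-probability at least $\frac12$. Therefore $\tilde{\mathbf E}[\mathbf 1_\Omega\psi(x)]\ge\frac14$, and $\tilde{\mathbf E}[\mathbf 1_\Omega\psi(x)^2]\ge\frac1{16}$. By (14),
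$$G(x)\big(\sqrt{\hat\chi_e}-\sqrt{q(e)}\big)^2\le32\,\tilde{\mathbf E}\xi_e.$$
Normalization at most doubles the Euclidean distance from the unit vector $\sqrt q$. By (11), the kernels $q$ and $\hat p$ thus satisfy $\sum_{x\notin D}Q(x)d(x)\lesssim\varepsilon$.

Lemma 6(c) gives $\mathsf H^2(Q,\hat P)\lesssim\varepsilon$. The triangle inequality through $P_0$ and $Q$ gives $\mathsf H^2(P_M,\hat P)\lesssim\varepsilon$. □
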